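# Large-Sample Limits to the Robustness of Relative Belief Inferences When Several Marginal Priors Are Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case sensitivity of relative belief inferences to contamination of the prior is reduced when a marginal prior is held fixed. The further gain from fixing many marginals is studied here, for a large sample of size $n$ from a regular model with $d\geq2$ parameters and a positive, bounded, continuous prior density. For any $N$ linear marginals of dimension $k<d$, the sensitivity is shown to be at least of order $1+n^{(d-k)/2}/N$. This order is attained by suitable marginals when the parameter space is bounded. The exact asymptotic sensitivity is also obtained for a fixed finite family of smooth real-valued quantities with pairwise linearly independent gradients and continuous marginal densities. In the limit, such a family improves on its best single member by at most an explicit sharp factor, which is about 1.64 when $d=2$. The lower bounds hold whether or not there is prior-data conflict.

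## 1 Introduction

A prior on several parameters is rarely elicited as a whole. More often, distributions are elicited for some interpretable quantities, such as the mean responses used by Bedrick, Christensen and Johnson (1996), and the joint prior is completed in a convenient way. One would hope that the completion stops mattering once enough marginals have been elicited. This paper examines how many are enough.

Let $x$ be data from a model $\{f_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^d$, and let $\Pi$ be a base prior with density $\pi$. For a probability measure $Q$ on $\Theta$ put $m_Q(x)=\int f_\theta(x)\,Q(d\theta)$, and write $m=m_\Pi$. The relative belief ratio is $RB(\theta\,|\,x)=f_\theta(x)/m(x)$. Suppose the marginal priors of $\Xi_1(\theta),\ldots,\Xi_N(\theta)$ are taken as known, and let $\mathcal Q$ be the set of all $Q$ under which each $\Xi_j$ has the same distribution as under $\Pi$. The contaminated priors are $\Pi_\epsilon=(1-\epsilon)\Pi+\epsilon Q$ with $Q\in\mathcal Q$, and the *sensitivity* at sample size $n$ is

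$$S_n=\sup_{Q\in\mathcal Q}\frac{m_Q(x)}{m(x)}.\tag{1}$$

This measure comes from Al-Labadi and Evans (2017). Extending Wasserman (1989), they proved optimal robustness properties of relative belief inferences. They then identified $m_Q(x)/m(x)$ as the quantity governing how robust these inferences actually are, and linked its large values to prior-data conflict. With no marginal fixed, (1) is the maximized relative belief ratio. With one marginal $\Pi_\Xi$ fixed, their inequality (14), in the numbering of the arXiv version, lowers the worst case to

$$\int\sup\{RB(\theta\,|\,x):\Xi(\theta)=\xi\}\,\Pi_\Xi(d\xi).\tag{2}$$

If all real linear marginals are fixed, then $\mathcal Q=\{\Pi\}$ by the Cramér–Wold theorem and $S_n=1$. The question is how far finitely many marginals can move (2) towards 1.

Classes with specified marginals were studied by Lavine, Wasserman and Wolpert (1991) and by Liseo, Moreno and Salinetti (1996), who were concerned with computing posterior bounds. Gustafson and Wasserman (1995) showed that several local sensitivity diagnostics diverge like $n^{d/2}$ and that suitably restricted classes behave better; see also Sivaganesan (1996). Owhadi, Scovel and Sullivan (2015) showed that, on an infinite-dimensional parameter space, a finite-dimensional marginal of the prior can leave posterior values essentially unrestricted. The dependence of (1) on the number of marginals does not appear to have been determined.

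There is related work in tomography and approximation theory. Gutmann, Kemperman, Reeds and Shepp (1991) showed that very different densities can share any finite number of projections, while Khalfin and Klebanov (1994) showed that suitable projections nearly determine a smoothed density. That $N$ one-dimensional projections resolve detail of size about $N^{-1/(d-1)}$ is familiar from Logan (1975), in the plane, and from Maiorov (1999). The problem here is to find how much probability can be moved into a ball much smaller than that resolution.

The results are obtained under regularity conditions given in Section 2. In Section 3 it is proved that $S_n$ is at least of order $1+n^{(d-k)/2}/N$ for any $N$ linear marginals of dimension $k<d$, even if they are chosen after seeing the data. For bounded $\Theta$ a matching construction is given, and $n^{(d-k)/2}$ is shown to be the threshold number of such marginals for robustness of the posterior content of a relative belief region. Section 4 treats a fixed family of smooth, possibly nonlinear, real-valued $\Xi_j$ with pairwise independent gradients and continuous marginal densities. The limit of $n^{-(d-1)/2}S_n$ is found, together with the largest limiting factor by which such a family can improve on the best of its bounds (2). Section 5 gives examples in which there is no prior-data conflict.

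## 2 Relative Belief Inferences in Large Samples

Under $\Pi_\epsilon$ the relative belief ratio is

$$RB_\epsilon(\theta\,|\,x)=\frac{RB(\theta\,|\,x)}{1-\epsilon+\epsilon\,m_Q(x)/m(x)}.\tag{3}$$

So contamination can divide the evidence for any value of $\theta$ by a factor arbitrarily close to $1-\epsilon+\epsilon S_n$. The robustness of the posterior content of $A\subset\Theta$ is measured by

$$\delta(A)=\sup_{Q\in\mathcal Q}\Pi_\epsilon(A\,|\,x)-\inf_{Q\in\mathcal Q}\Pi_\epsilon(A\,|\,x).$$

Consider a sequence of data sets $x=x_n$ with maximum likelihood estimates $\theta_n$. Put $h=n^{-1/2}$, $z=(\theta-\theta_n)/h$, $L_n(\theta)=f_\theta(x)/f_{\theta_n}(x)$ and $\ell_n(z)=L_n(\theta_n+hz)$. Both $\pi$ and $L_n$ are taken to be 0 outside $\Theta$. The following are assumed throughout.

**(A1)** $\Theta$ is open in $\mathbb R^d$, $d\geq2$, and $\pi$ is positive, bounded and continuous on $\Theta$.

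**(A2)** $\theta_n\to\theta_0\in\Theta$, and $\ell_n(z)\to\ell(z)=\exp(-z'Iz/2)$ uniformly on compact sets, with $I$ positive definite. Also, for some $C_0$ and all $z$ and $n$,

$$\ell_n(z)\leq C_0\{(1+|z|)^{-d-1}+h^{d+1}\}.\tag{4}$$

The bound (4) holds when $L_n(\theta)\leq\exp(-cn|\theta-\theta_n|^2)$ near $\theta_0$ and $L_n$ is uniformly exponentially small elsewhere. In particular, (A2) holds almost surely under i.i.d. sampling from a regular minimal exponential family, in its natural parameterization or a smoothly equivalent one.

Write $B_r$ for the closed ball of radius $r$ about 0. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the model, the prior and the data sequence. They never depend on $n$ and, in Section 3, they do not depend on $N$ or the $\Xi_j$.

One consequence of (A2) is used repeatedly. Let $Q_n$ be probability measures on $\Theta$, and let $\mu_n$ be the image of $h^{-a}Q_n$ under $\theta\mapsto z$, where $1\leq a\leq d$. Suppose that $\mu_n(B_R)\leq CR^d$ for all $R\geq1$ and that $\mu_n\to\mu$ vaguely. Summing (4) over dyadic shells gives $\int_{|z|>R}\ell_n\,d\mu_n\leq C/R+C_0h$. Therefore,

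$$\int F\ell_n\,d\mu_n\to\int F\ell\,d\mu\quad\text{for all bounded continuous }F.\tag{5}$$

Taking $Q_n=\Pi$ and $a=d$ gives

$$\int L_n\,d\Pi\sim h^d\,\pi(\theta_0)\int\ell(z)\,dz,\tag{6}$$

and shows that the base posterior of $z$ converges weakly to $N_d(0,I^{-1})$.

For $0<\gamma<1$, the $\gamma$-relative belief region is $C_\gamma(x)=\{L_n\geq t_n\}$, where $t_n$ is the $(1-\gamma)$ posterior quantile of $L_n$. The posterior distribution of $L_n$ converges to that of $\exp(-\chi^2_d/2)$, so $t_n$ has a limit in $(0,1)$. By (3), the strength of the evidence for a value $\theta_*$ under $\Pi_\epsilon$ is $\Pi_\epsilon(L_n\leq L_n(\theta_*)\,|\,x)$. Thus both inferences concern posterior probabilities of level sets of $L_n$.

## 3 Robustness With Respect to the Number of Marginals

In this section $1\leq k<d$ and each $\Xi_j:\mathbb R^d\to\mathbb R^k$ is linear.

### 3.1 A Lower Bound

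The main step is that a narrow spike has the same marginals as a function of much smaller height. This is proved in the Appendix.

**Lemma 1.** *For $r>0$ there are a constant $C_1=C_1(d,r)$ and probability densities $\phi_M$, $M=1,2,\ldots$, vanishing outside $B_r$ and satisfying $\int|\theta|\phi_M(\theta)\,d\theta\leq C_1/M$, with the following property. For any linear $\Xi_1,\ldots,\Xi_N:\mathbb R^d\to\mathbb R^k$ there is a function $g$, vanishing outside $B_r$, such that $|g|\leq C_1NM^k$ and*

$$\int v(\Xi_j(\theta))\{\phi_M(\theta)-g(\theta)\}\,d\theta=0$$

*for every $j$ and every bounded Borel function $v$.*

**Proposition 2.** *Under (A1) and (A2) there are $c>0$ and $n_0$ such that, for all $n\geq n_0$, all $N\geq1$ and all linear $\Xi_1,\ldots,\Xi_N:\mathbb R^d\to\mathbb R^k$,*

$$S_n\geq c\left(1+\frac{n^{(d-k)/2}}{N}\right).$$

**Proof.** Choose $r,a>0$ so that $\theta_0+B_{2r}\subset\Theta$ and $\pi\geq a$ on this ball. For $y\in\theta_0+B_r$ and $M\geq1$, put $\kappa=a/(C_1NM^k)$ and

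$$q(\theta)=\kappa\,\phi_M(\theta-y)+q_0(\theta),\qquad q_0(\theta)=\pi(\theta)-\kappa\,g(\theta-y).\tag{7}$$

Then $0\leq q_0\leq2\pi$. By Lemma 1, $q$ integrates to 1 and is the density of a member of $\mathcal Q$.

For large $n$ take $y=\theta_n$ and $M=\lceil\sqrt n\,\rceil$. By Markov's inequality, at least half the mass of $\phi_M$ lies in $B_{2C_1h}$. By (A2), $\ell_n$ is eventually bounded below on $B_{2C_1}$ by a positive constant. Hence $\int L_nq\geq c\kappa\geq ch^k/N$, and division by (6) gives $S_n\geq cn^{(d-k)/2}/N$. Finally, $S_n\geq1$ because $\Pi\in\mathcal Q$. ∎

### 3.2 Attaining the Bound

The bound is attained by maps that are nearly parallel. Their marginals approximately determine conditional moments of the last $d-k$ coordinates given the first $k$.

**Proposition 3.** *Assume (A1), (A2) and that $\Theta$ is bounded. For every $n$ and $N$ there are linear $\Xi_1,\ldots,\Xi_N:\mathbb R^d\to\mathbb R^k$, depending on neither the data nor $\pi$, such that*

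$$S_n\leq C\left(1+\frac{n^{(d-k)/2}}{N}\right)$$

*for all $N\geq 1$ and all $n\geq n_0$, where $n_0$ does not depend on $N$.*

**Proof.** After a translation and a dilation, suppose that $\Theta\subset[-1/2,1/2]^d$. Write $\theta=(\xi,\lambda)\in\mathbb R^k\times\mathbb R^{d-k}$ and let $\nu=\lfloor N^{1/(d-k)}\rfloor$. For a value $\tau>0$ to be chosen, use the maps

$$\Xi_s(\theta)=(\xi_1+\tau s'\lambda,\ \xi_2,\ldots,\xi_k),\qquad s\in\{0,\ldots,\nu-1\}^{d-k},\tag{8}$$

with repetitions if needed to make their number $N$.

Consider a monomial $\xi^\beta\lambda^\alpha$ with every $\alpha_i\leq\nu-1$, and choose a polynomial $G$ on $\mathbb R^k$ with $\partial_1^{|\alpha|}G=\xi^\beta$. The mixed forward difference of order $\alpha$ of $s\mapsto G(\Xi_s(\theta))$ at $s=0$ is a linear combination of functions of the maps (8). So it has the same integral under every $Q\in\mathcal Q$. After division by $\tau^{|\alpha|}$, it converges to $\xi^\beta\lambda^\alpha$ uniformly on $\Theta$ as $\tau\to0$. Hence

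$$\sup_{Q\in\mathcal Q}\left|\int\xi^\beta\lambda^\alpha\,d(Q-\Pi)\right|\to0\quad\text{as }\tau\to0.$$

For odd $l$, the function $\{\sin(l\arcsin t)/(lt)\}^2$ is a polynomial of degree $2l-2$. It is at most $\min\{1,(lt)^{-2}\}$ on $[-1,1]$ and at least $\sin^2 1>1/2$ when $|t|\leq1/l$. Its integral over $[-1,1]$ therefore lies between $1/l$ and $4/l$. Normalize it to a probability density $H_l$ on $[-1,1]$, equal to 0 elsewhere. Then

$$H_l(t)\geq l/8\ \text{ for }|t|\leq1/l,\qquad H_l(t)\leq1/(lt^2).\tag{9}$$

Let $l$ be the largest odd integer with $2l-2\leq\nu-1$, so $l\geq\nu/6$. Let $l_1$ be the smallest odd integer with $l_1\geq\max(l,\sqrt n)$, and put

$$H(\theta)=\prod_{i=1}^kH_{l_1}(\xi_i)\prod_{i=1}^{d-k}H_l(\lambda_i).$$

For $y\in[-1/2,1/2]^d$, the function $\theta\mapsto H(y-\theta)$ on $\Theta$ is a combination of finitely many of the monomials above, with coefficients bounded in $y$. So $\tau$ can be chosen, depending only on $n,N,d$ and $k$, such that

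$$|H*Q(y)-H*\Pi(y)|\leq1/n\quad\text{for all }y\in[-1/2,1/2]^d,\ Q\in\mathcal Q.\tag{10}$$

In particular, $H*Q(y)\leq1+\sup\pi$. By (9), a cube of side $2/l_1$ centered at such a $y$ has $Q$-probability at most $Cl_1^{-k}l^{-(d-k)}$. The part of $[-1/2,1/2]^d$ in any cube $E$ of side $h$, with edges parallel to the axes, is covered by at most $(2l_1h)^d$ of these cubes. Therefore,

$$Q(E)\leq Ch^d(l_1/l)^{d-k}\leq Ch^d\left(1+n^{(d-k)/2}/N\right).\tag{11}$$

Summing (4) over a partition of $\mathbb R^d$ into such cubes gives $\int L_n\,dQ\leq Ch^d(1+n^{(d-k)/2}/N)$. The result follows from (6). ∎

### 3.3 Posterior Content and Strength

A large value of $S_n$ does not by itself imply that posterior probabilities are unstable. The next result shows that they have the same threshold. The sets $A_n$ include $C_\gamma(x)$, as well as the set defining the strength of the evidence for $\theta_n+hz_*$ when $z_*\neq0$.

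**Proposition 4.** *Assume (A1) and (A2), fix $\epsilon\in(0,1)$, and let $A_n$ be $\{L_n\geq t_n\}$ or $\{L_n\leq t_n\}$, where $t_n\to t\in(0,1)$. Suppose that $N_n$ linear marginals of dimension $k$ are fixed at sample size $n$.*

*(i) If $N_n/n^{(d-k)/2}\to0$ then, for any choice of these marginals and any $z_0\in\mathbb R^d$, there are absolutely continuous $Q_n\in\mathcal Q$ such that the posterior of $z$ under $(1-\epsilon)\Pi+\epsilon Q_n$ converges weakly to the point mass at $z_0$. In particular, $\delta(A_n)\to1$.*

*(ii) If $N_n/n^{(d-k)/2}\to\infty$ and $\Theta$ is bounded then, for the marginals of Proposition 3, $\sup_{Q\in\mathcal Q}|m_Q(x)/m(x)-1|\to0$ and $\delta(A_n)\to0$.*

**Proof.** (i) Choose $M=M_n$ with $Mh\to\infty$ and $N_nM^kh^d\to0$, and use (7) with $y=\theta_n+hz_0$. The posterior density is proportional to

$$\epsilon\kappa L_n(\theta)\phi_M(\theta-y)+L_n(\theta)\{(1-\epsilon)\pi(\theta)+\epsilon q_0(\theta)\}.$$

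The second term has integral $O(h^d)=o(\kappa)$. Under $\phi_M(\cdot-y)$ the mean of $|z-z_0|$ is at most $C_1/(Mh)$, which tends to 0. Since $\ell_n\leq1$ and $\ell_n\to\ell$ locally uniformly, the first term has integral $\epsilon\kappa\{\ell(z_0)+o(1)\}$ and concentrates at $z=z_0$. This proves the convergence. Taking first $z_0=0$ and then a $z_0$ with $\ell(z_0)<t$ gives $\delta(A_n)\to1$.

(ii) Here $lh\to\infty$, and $l_1=l$ for large $n$. Take any sequence $Q_n\in\mathcal Q$, and let $\mu_n$ be the image of $h^{-d}Q_n$ under $\theta\mapsto z$. By (11), $\mu_n$ gives uniformly bounded mass to unit cubes. Let $hZ_n$ have density $H$, so that $Z_n\to0$ in probability by (9). For continuous $F$ with compact support, (10) and (A1) give

$$\int E\,F(z+Z_n)\,\mu_n(dz)=\int F(z)\,H*Q_n(\theta_n+hz)\,dz\to\pi(\theta_0)\int F(z)\,dz.$$

By the bound on unit cubes, the left side differs from $\int F\,d\mu_n$ by at most $C\,E\sup_z|F(z+Z_n)-F(z)|$, where $C$ may depend on $F$. This tends to 0, so $\mu_n$ converges vaguely to $\pi(\theta_0)$ times Lebesgue measure.

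By (5) and (6), $m_{Q_n}(x)/m(x)\to1$ and the posterior of $z$ under $(1-\epsilon)\Pi+\epsilon Q_n$ converges to $N_d(0,I^{-1})$. The posterior distribution of $L_n$ then converges to the continuous distribution of $\exp(-\chi^2_d/2)$. Thus the content of $A_n$ has a limit that does not depend on the sequence $Q_n$. As the sequence was arbitrary, both claims follow. ∎

Part (i) also applies to a linear parameter of interest $\psi=\Xi_1(\theta)$ with $\Xi_1\neq0$. In that case only the conditional prior given $\psi$ is perturbed, as in Section 4.2 of Al-Labadi and Evans (2017). Still, $\delta(\{|\psi-\Xi_1(\theta_n)|\leq bh\})\to1$ for every $b>0$.

For $k=1$, part (ii) does not need nearly parallel maps. For any $\tau>0$ and $i<\nu$, the integral $\int(\xi_1+\tau s'\lambda)^i\,d(Q-\Pi)$ is a polynomial in $s$ that vanishes on the grid in (8), and so vanishes identically. Hence all moments of total degree less than $\nu$ agree. The proof then applies with $l_1=l$ the largest odd integer such that $2d(l-1)<\nu$.

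## 4 The Gain From a Fixed Family of Marginals

### 4.1 The Limiting Sensitivity

Now let the $\Xi_j$ be real-valued and possibly nonlinear. For a function $w$ on $\Theta$, write

$$R_jw(t)=\int_{\Xi_j^{-1}\{t\}}\frac{w}{|\nabla\Xi_j|},$$

where the integral is with respect to surface measure. This is the density of the image of $w(\theta)\,d\theta$ under $\Xi_j$, so $R_j\pi$ is the marginal prior density. The following is assumed in this section.

**(A3)** The functions $\Xi_1,\ldots,\Xi_N:\Theta\to\mathbb R$ are continuously differentiable and do not depend on $n$. At each point their gradients are nonzero and pairwise linearly independent. Each $R_j\pi$ is finite and continuous at $\xi_j=\Xi_j(\theta_0)$.

For linear functions, the condition on the gradients only excludes constant or redundant marginals. Note that $N$ may be much larger than $d$.

For $i\neq j$, let $R_{ij}w$ be the density of the image of $w(\theta)\,d\theta$ under $(\Xi_i,\Xi_j)$. If $w$ is continuous with compact support in $\Theta$, then $R_jw$ and $R_{ij}w$ are continuous with compact support. This follows from a partition of unity, since $\Xi_i$ and $\Xi_j$ can locally be taken as two of the coordinates. For such $w$ and integrable $v$,

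$$R_i\{w\cdot(v\circ\Xi_j)\}(t)=\int R_{ij}w(t,s)\,v(s)\,ds\quad\text{for almost all }t.\tag{12}$$

The next lemma says that small errors in the marginals can be removed by a uniformly small change in a density. Its proof is in the Appendix.

**Lemma 5.** *Assume (A3). For every compact $K\subset\Theta$ there are a compact $K'\subset\Theta$ and a constant $C$ with the following property. For every bounded Borel $w$ vanishing outside $K$, there is a function $g$ vanishing outside $K'$ such that $R_jg=R_jw$ almost everywhere for all $j$, and $\|g\|_\infty\leq C\max_j\|R_jw\|_\infty$.*

Put $a_j=\nabla\Xi_j(\theta_0)$ and $p_j=R_j\pi(\xi_j)>0$. Let $W$ be the supremum of $\int\ell\,d\mu$ over the measures $\mu$ on $\mathbb R^d$ satisfying

$$\mu\{z:a_j'z\in E\}\leq p_j|E|\quad\text{for all }j\text{ and all bounded open intervals }E.\tag{13}$$

These constraints imply $\mu(B_R)\leq CR$, and they are met by a small multiple of Lebesgue measure on $B_1$. So $0<W<\infty$.

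**Proposition 6.** *Under (A1)–(A3),*

$$\lim_{n\to\infty}n^{-(d-1)/2}S_n=\frac{W}{\pi(\theta_0)\int\ell(z)\,dz}.$$

**Proof.** By (6), it is enough to show that $h^{-1}\sup_{Q\in\mathcal Q}\int L_n\,dQ\to W$.

For the upper bound, take $Q_n\in\mathcal Q$ and let $\mu_n$ be the image of $h^{-1}Q_n$ under $\theta\mapsto z$. For large $n$ and all $\rho$ below a fixed $\rho_0$,

$$Q_n(\theta_n+B_\rho)\leq\Pi(|\Xi_1-\Xi_1(\theta_n)|\leq C\rho)\leq C\rho.$$

The bound $Q_n(\theta_n+B_\rho)\leq C\rho$ is trivial for $\rho\geq\rho_0$. Hence $\mu_n(B_R)\leq CR$ for all $R$, and every subsequence has a further subsequence with a vague limit $\mu$.

Let $E$ be a bounded open interval, and let $E'$ be another that contains its closure. For fixed $R$, along this subsequence,

$$\mu\{|z|<R,\ a_j'z\in E\}\leq\liminf h^{-1}\Pi\{\Xi_j\in\Xi_j(\theta_n)+hE'\}=p_j|E'|.$$

So $\mu$ satisfies (13). By (5), $\limsup h^{-1}\int L_n\,dQ_n\leq W$.

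For the lower bound, fix $\eta\in(0,1/3)$. The constraints (13) are preserved by restriction to a ball and by convolution with a probability density. So there is a continuous, compactly supported $\sigma\geq0$ with $\int\ell\sigma\geq(1-4\eta)W$ whose image under each $z\mapsto a_j'z$ has density at most $(1-3\eta)p_j$. Put

$$\sigma_n(\theta)=h^{1-d}\sigma((\theta-\theta_n)/h).$$

It will be shown that, for large $n$, some member of $\mathcal Q$ has a density $q\geq\sigma_n$. Then $h^{-1}\int L_nq\geq\int\ell_n\sigma\to\int\ell\sigma$, and letting $\eta\to0$ finishes the proof.

The function $t\mapsto R_j\sigma_n(\Xi_j(\theta_n)+ht)$ is the density of the image of $\sigma$ under the map $z\mapsto\{\Xi_j(\theta_n+hz)-\Xi_j(\theta_n)\}/h$. These maps converge to $a_j'z$ in $C^1$ on every ball. Completing them to coordinate systems and changing variables shows that the densities converge uniformly. Therefore,

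$$\|R_j\sigma_n\|_\infty\leq(1-3\eta)p_j+o(1).$$

Also, $\int R_j\sigma_n=O(h)$ and the support of $R_j\sigma_n$ shrinks to $\{\xi_j\}$.

Any two of the hypersurfaces $\Xi_j^{-1}\{\xi_j\}$ meet in a submanifold of dimension $d-2$, which has surface measure 0. So they contain disjoint compact sets, the $j$-th of which contributes more than $(1-\eta)p_j$ to the integral defining $p_j$. Hence there are continuous $\chi_j:\Theta\to[0,1]$, with disjoint compact supports, such that $R_j(\chi_j\pi)(\xi_j)>(1-\eta)p_j$. For large $n$ define

$$v_j=\frac{R_j\sigma_n}{R_j(\chi_j\pi)},\qquad w=\sigma_n-\sum_{j=1}^N(v_j\circ\Xi_j)\,\chi_j\pi,$$

with $v_j=0$ where its numerator vanishes. By continuity of the denominator, $0\leq v_j\leq1-\eta$ and $\int v_j=O(h)$.

In $R_iw$, the term with $j=i$ cancels $R_i\sigma_n$. By (12), each remaining term is bounded by $\|R_{ij}(\chi_j\pi)\|_\infty\int v_j=O(h)$. Since $w$ vanishes outside a compact set not depending on $n$, Lemma 5 gives a function $g$, vanishing outside a fixed compact $K'$, with the same marginals as $w$ and $\|g\|_\infty=O(h)$.

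Now $q=\pi+w-g$ has the same marginals as $\pi$. Because the $\chi_j$ have disjoint supports, $q\geq\sigma_n+\eta\pi-|g|$. As $\pi$ is bounded away from 0 on $K'$, it follows that $q\geq\sigma_n$ for large $n$. ∎

So, to first order, the only restriction that the marginals impose is that a thin slab cannot hold more than its prior probability.

### 4.2 The Largest Possible Improvement

Let $S_n^{(j)}$ be the sensitivity when only the marginal of $\Xi_j$ is fixed, which is the worst case (2). Put $D(t)=e^{-t^2/2}\int_0^te^{s^2/2}ds$, a rescaled Dawson function with maximum $0.76515\ldots$, and define

$$\Lambda_2=\frac{\Gamma(1/2)}{\sqrt2\,\max_tD(t)},\qquad\Lambda_d=\sqrt{2e}\,\frac{\Gamma(d/2)}{\Gamma((d-1)/2)}\quad\text{for }d\geq3.$$

Table 1 gives some values. In every dimension $\Lambda_d<\sqrt{e(d-1)}$.

| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\Lambda_d$ | 1.638 | 2.066 | 2.631 | 3.100 | 4.811 |

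Table 1: The largest limiting factor by which a fixed family improves on its best member.

**Proposition 7.** *Under (A1)–(A3), for every $N$,*

$$1\leq\lim_{n\to\infty}\frac{\min_jS_n^{(j)}}{S_n}\leq\Lambda_d.$$

*For no $d\geq2$ can $\Lambda_d$ be replaced by a smaller constant that is independent of $N$.*

**Proof.** The limit exists by Proposition 6, and it is at least 1 because adding constraints cannot increase (1).

Substitute $y=I^{1/2}z$. The objective becomes $\int e^{-|y|^2/2}\mu(dy)$. The $j$-th constraint says that the projection of $\mu$ on a unit vector $u_j$ has density at most $b_j=p_j|I^{-1/2}a_j|$. With this constraint alone the supremum is

$$b_j\int e^{-t^2/2}dt=\sqrt2\,\Gamma(1/2)\,b_j,$$

since $|y|\geq|u_j'y|$, with equality on the line through $u_j$.

Call $\mu$ *admissible* if its projection on every unit vector has density at most 1, and let $W_*$ be the supremum of the objective over admissible measures. Then $W\geq W_*\min_jb_j$, so the limit is at most $\sqrt2\,\Gamma(1/2)/W_*$. It is now shown that this equals $\Lambda_d$. Let $U$ be uniform on the unit sphere in $\mathbb R^d$.

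Suppose that $d\geq3$. Then $U_1$ has density $c_d(1-t^2)^{(d-3)/2}\leq c_d$ on $(-1,1)$, where $c_d=\Gamma(d/2)/\{\Gamma(1/2)\Gamma((d-1)/2)\}$. So the distribution of $U$, divided by $c_d$, is admissible and $W_*\geq e^{-1/2}/c_d$. Conversely, an admissible $\mu$ satisfies

$$\int\frac{P(|U'y|<t)}{2t}\,\mu(dy)\leq1\quad\text{for all }t>0.$$

Fatou's lemma, as $t\to0$, gives $\int c_d|y|^{-1}\mu(dy)\leq1$. Since $e^{-r^2/2}\leq e^{-1/2}/r$ for $r>0$, it follows that $W_*=e^{-1/2}/c_d$, as required.

Suppose that $d=2$. The equation $D'=1-tD$ gives

$$D'(t)=\sum_{i\geq0}\frac{(-1)^it^{2i}}{(2i-1)!!},$$

where $(-1)!!=1$. Since $EU_1^{2i}=(2i-1)!!/(2^ii!)$, this implies $E\,D'(U'y)=e^{-|y|^2/2}$. At any positive zero of $D'$, $D''=-D<0$. Also $D(0)=0$ and $D(t)\to0$ as $t\to\infty$. So the even function $D'$ has exactly one positive zero $t_*$, which maximizes $D$, and $D'>0$ precisely on $(-t_*,t_*)$. For admissible $\mu$,

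$$\int e^{-|y|^2/2}\mu(dy)\leq E\int\max\{D'(U'y),0\}\,\mu(dy)\leq\int_{-t_*}^{t_*}D'(t)\,dt=2D(t_*).$$

Now take $\mu$ to be $2t_*$ times the distribution of the first two coordinates of a uniform point on the sphere of radius $t_*$ in $\mathbb R^3$. Every projection of this measure is Lebesgue measure on $[-t_*,t_*]$, so equality holds throughout. Thus $W_*=2D(t_*)$, as required.

For sharpness, take the $N_d(\theta,I_d)$ model, the $N_d(0,I_d)$ prior and $\theta_0=0$. Let $\Xi_j(\theta)=u_j'\theta$, where $u_1,u_2,\ldots$ are pairwise nonparallel and dense in the unit sphere. All the $b_j$ are equal. So the limit for the first $N$ maps is $\sqrt2\,\Gamma(1/2)/W_N$, where $W_N$ is the supremum under the first $N$ constraints with bound 1.

Choose measures $\mu_N$ satisfying these constraints and attaining $W_N$ to within $1/N$. Since $\mu_N(B_R)\leq2R$, a subsequence converges vaguely to some $\mu$, and the objectives converge along it. For a bounded open interval $E$, the limit satisfies $\mu\{u_j'y\in E\}\leq|E|$ for every $j$. The function $u\mapsto\mu\{u'y\in E\}$ is lower semicontinuous by Fatou's lemma, so $\mu$ is admissible. Hence $\lim W_N\leq W_*$, and so $W_N\to W_*$. ∎

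The extremal measures for $d=2$ and $d=3$ are the Archimedean measures familiar from the plank problem; see Gardner (1988). Proposition 7 does not conflict with the gain of order $N$ in Proposition 3, because the maps there change with $n$.

Some regularity of the $\Xi_j$ beyond continuity is essential. By Kolmogorov (1957), there are $2d+1$ continuous functions $\Xi_j$ on a closed cube such that every continuous function on it has the form $\sum_jv_j\circ\Xi_j$ with the $v_j$ continuous. For these functions $\mathcal Q=\{\Pi\}$.

## 5 Lack of Robustness Without Prior-Data Conflict

Evans and Moshonov (2006) check a prior by computing

$$M_T\big(m_T(t)\leq m_T(T(x))\big),\tag{14}$$

where $T$ is a minimal sufficient statistic with prior predictive distribution $M_T$ and density $m_T$. A small value indicates conflict. The results above allow $\theta_0$ to be any point of $\Theta$, and in the following examples (14) is as large as it can be.

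**Example 1.** *Multivariate location normal model.*

Suppose that $x$ is a sample of size $n$ from $N_d(\theta,I_d)$, the prior is $N_d(0,I_d)$ and $\bar x=0$. Then (14) equals 1, as does the corresponding check of the prior on any $u'\theta$ based on $u'\bar x$. Here $L_n(\theta)=e^{-n|\theta|^2/2}$ and $\int L_n\,d\Pi=(1+n)^{-d/2}$.

With no marginal fixed the sensitivity is $(1+n)^{d/2}$, and with one real linear marginal fixed it is $(1+n)^{(d-1)/2}$. When the marginals of all $d$ coordinates are fixed, Hölder's inequality gives $\int L_n\,dQ\leq(1+nd)^{-1/2}$, with equality when the coordinates are equal under $Q$. So

$$S_n=(1+n)^{d/2}(1+nd)^{-1/2},$$

and the coordinates together gain a limiting factor of $\sqrt d$ over one of them.

By Proposition 7, adding any fixed finite collection of real linear marginals gains a further limiting factor of at most $\Lambda_d/\sqrt d<\sqrt e$. When $d=2$ this factor is about 1.16. ∎

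**Example 2.** *Multinomial model.*

Suppose that there are $d+1$ cells with positive true probabilities, and that the prior is uniform on the simplex. The prior predictive distribution of the counts is then uniform, so (14) equals 1 for every data set. Conditions (A1) and (A2) hold almost surely and $\Theta$ is bounded. A real linear marginal is the prior distribution of the mean of a score assigned to the cells.

Suppose that the prior distribution of the probability of every event has been elicited. This is equivalent to fixing the marginals of $\sum_{i\in B}\theta_i$ for all nonempty $B\subset\{1,\ldots,d\}$, and these satisfy (A3). By Propositions 4 and 6, $S_n$ is still of order $n^{(d-1)/2}$ and $\delta(C_\gamma(x))\to1$.

More generally, $\delta(C_\gamma(x))\to1$ for any $o(n^{(d-1)/2})$ scores. On the other hand, $\delta(C_\gamma(x))\to0$ for suitably chosen scores whose number grows faster than $n^{(d-1)/2}$. ∎

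## 6 Conclusions

Under (A1)–(A3), the first real marginal that is fixed reduces the worst-case sensitivity by a factor of order $\sqrt n$. The other members of a fixed family improve on the best one by a limiting factor of at most $\Lambda_d$. In this sense the bound of Al-Labadi and Evans (2017) is within a sharp constant of what any such family can deliver. With linear marginals of dimension $k$, bounded sensitivity requires a number of them of order at least $n^{(d-k)/2}$, and this order suffices on a bounded parameter space. The absence of prior-data conflict does not change these rates.

These are worst-case statements. As with (2), the unfavorable contaminations depend on the data, and the ones constructed here have features of width at most of order $n^{-1/2}$. So robustness in large samples has to rest on further restrictions, such as smoothness of the joint prior, which a moderate number of marginals does not supply.

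Two questions are not settled here. The upper bound of Proposition 3 has been proved only for bounded $\Theta$, and the dependence on a growing $N$ has been determined only for linear marginals.

## Appendix

**Proof of Lemma 1.** By a dilation it is enough to take $r=4$. In this proof constants depend only on $d$.

*Construction of $\phi_M$.* Let $p$ be a Schwartz probability density whose Fourier transform vanishes outside $B_1$. For example, normalize the squared modulus of the Fourier transform of a nonzero smooth function supported in $B_{1/2}$. Put $p_M(\theta)=M^dp(M\theta)$. By Fourier inversion, $|\partial_u^ip_M|\leq CM^{d+i}$ for every unit vector $u$ and every $i\geq0$.

The cutoff is of the type due to Ehrenpreis; see Hörmander (1990, Chapter 1). Let $\beta$ be a smooth probability density supported in $B_1$, and put $b=\int|\nabla\beta|$. Let $\chi_M$ be the convolution of the indicator of $B_2$ with $M$ copies of $M^d\beta(M\cdot)$. Then $0\leq\chi_M\leq1$, $\chi_M=1$ on $B_1$ and $\chi_M=0$ outside $B_3$. Placing one derivative on each of $i$ copies gives $|\partial_u^i\chi_M|\leq(bM)^i$ for $i\leq M$.

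Put $\phi_M=\chi_Mp_M/\int\chi_Mp_M$. The denominator is at least $\int_{B_1}p$, which is positive because $p$ is analytic and not identically 0. So $\int|\theta|\phi_M\leq C/M$ and, by the Leibniz rule,

$$|\partial_u^M\phi_M|\leq CM^d\{(1+b)M\}^M.\tag{15}$$

*Reduction to an inequality.* Let $F=\sum_jv_j\circ\Xi_j$ with the $v_j$ bounded and Borel, and write $\|F\|=\int_{B_4}|F|$. It will be shown that

$$\left|\int F\phi_M\right|\leq CNM^k\|F\|.\tag{16}$$

Given (16), the Hahn–Banach theorem extends $F\mapsto\int F\phi_M$ to a functional on $L^1(B_4)$ with the same bound. The bounded function representing this functional is the required $g$.

*Replacement by a polynomial.* Put $G(y)=\int F(\theta)\phi_M(\theta-y)\,d\theta$. By linearity of the maps, $G=\sum_jG_j\circ\Xi_j$, where $G_j(t)=\int v_j(t+\Xi_j\theta)\phi_M(\theta)\,d\theta$. Each $G_j\circ\Xi_j$ is smooth, so $G_j$ is smooth on the range of $\Xi_j$. Hence the Taylor polynomial $P$ of $G$ at 0, of degree $M-1$, belongs to

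$$V=\Big\{\sum_{j=1}^NP_j\circ\Xi_j:\ P_j\text{ a polynomial on }\mathbb R^k\text{ of degree less than }M\Big\}.$$

This space is invariant under translations and has dimension at most $NM^k$.

Let $\rho=1/\{2e(1+b)\}$. For $y\in B_\rho$, the integral defining $G(y)$ involves only values of $F$ on $B_4$. Taylor's theorem along the segment from 0 to $y$, together with (15) and $M!\geq(M/e)^M$, gives

$$|G(y)-P(y)|\leq CM^d\frac{\{(1+b)M\rho\}^M}{M!}\|F\|\leq CM^d2^{-M}\|F\|\leq C\|F\|.$$

Also $\int_{B_\rho}|G|\leq\|F\|$ by Fubini's theorem. Therefore $\int_{B_\rho}|P|\leq C\|F\|$, while $P(0)=\int F\phi_M$.

*Bounding $P(0)$.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1. Let $\{e_i\}$ be such a basis of $V$ for the norm of $L^1(B_{\rho/2})$. Then

$$|P_*(y)|\leq\sum_i|e_i(y)|\int_{B_{\rho/2}}|P_*|\quad\text{for all }P_*\in V.$$

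The integral of $\sum_i|e_i|$ over $B_{\rho/2}$ equals $\dim V$. So there is a point $y_0\in B_{\rho/2}$ with $\sum_i|e_i(y_0)|\leq CNM^k$. Taking $y=y_0$ and $P_*=P(\cdot-y_0)\in V$ gives

$$|P(0)|\leq CNM^k\int_{B_\rho}|P|\leq CNM^k\|F\|,$$

which is (16). ∎

**Proof of Lemma 5.** The lemma is dual to the closedness of a space of sums $\sum_jv_j\circ\Xi_j$. Such questions are studied for ridge functions by Boman (1984), and compactness is used in a similar way for additive models by Breiman and Friedman (1985). As closedness can depend on the domain, a suitable domain is constructed first.

*The domain.* Fix $y\in K$, put $u_j=\nabla\Xi_j(y)/|\nabla\Xi_j(y)|$, and choose $s>1$ with $s|u_i'u_j|<1$ for all $i\neq j$. For $\rho>0$ define intervals and segments

$$J_{j,y}=\{t:|t-\Xi_j(y)|\leq\rho|\nabla\Xi_j(y)|\},\qquad\Sigma_{i,y}=\{y+tu_i:|t|\leq s\rho\}.$$

Take $\rho=\rho(y)$ small. A first-order expansion and the intermediate value theorem then show that $\Sigma_{i,y}\subset\Theta$, that $\Xi_i(\Sigma_{i,y})\supset J_{i,y}$, and that $\Xi_j(\Sigma_{i,y})\subset\operatorname{int}J_{j,y}$ for $j\neq i$.

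Finitely many of the open sets $\bigcap_j\Xi_j^{-1}(\operatorname{int}J_{j,y})$ cover $K$. Let $J_j$ and $\Sigma_i$ be the corresponding finite unions of intervals and segments. Choose continuous $w_i\geq0$, positive on $\Sigma_i$, with compact support in $\Theta\cap\bigcap_{j\neq i}\Xi_j^{-1}(\operatorname{int}J_j)$. Every level set $\Xi_i^{-1}\{t\}$ with $t\in J_i$ meets $\Sigma_i$. So $R_iw_i$ is continuous and positive on the compact set $J_i$. Put

$$K'=K\cup\bigcup_i\big(\operatorname{supp}w_i\cap\Xi_i^{-1}(J_i)\big).$$

This set is compact, and $\Xi_j(K')\subset J_j$ for every $j$.

*Closed range.* Let $X=\bigoplus_jL^1(J_j)$, normed by the sum of the $L^1$ norms. Define $\mathcal T:X\to L^1(K')$ and $\mathcal U:L^1(K')\to X$ by

$$\mathcal Tv=\sum_jv_j\circ\Xi_j,\qquad(\mathcal UF)_i=\frac{R_i(w_iF)}{R_iw_i}\ \text{ on }J_i.$$

The operator $\mathcal T$ is bounded because each $R_j1_{K'}$ is bounded. The definition of $\mathcal U$ uses only values of $F$ on $K'$, and $\mathcal U$ is bounded because the denominators are bounded away from 0. By (12),

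$$(\mathcal U\mathcal Tv)_i(t)=v_i(t)+\sum_{j\neq i}\int_{J_j}\frac{R_{ij}w_i(t,t')}{R_iw_i(t)}\,v_j(t')\,dt'.$$

The kernels are continuous on compact sets, so the integral operators are compact by the Arzelà–Ascoli theorem. Thus $\mathcal U\mathcal T$ is the identity plus a compact operator, and it is bounded below on a closed subspace of finite codimension. Then $\mathcal T$ is bounded below on the same subspace, and so has closed range.

*Duality.* By the open mapping theorem, every $F$ in the range of $\mathcal T$ can be written as $\mathcal Tv$ with $\|v\|_X\leq C\|F\|_{L^1(K')}$. For $w$ as in the lemma,

$$\left|\int Fw\right|=\left|\sum_j\int_{J_j}v_j\,R_jw\right|\leq C\max_j\|R_jw\|_\infty\,\|F\|_{L^1(K')}.$$

By the Hahn–Banach theorem there is $g\in L^\infty(K')$ with $\|g\|_\infty\leq C\max_j\|R_jw\|_\infty$ and $\int g\,\mathcal Tv=\int w\,\mathcal Tv$ for all $v\in X$. Extend $g$ by 0. Since $\Xi_j(K')\subset J_j$, this identity says that $R_jg=R_jw$ almost everywhere for every $j$. ∎
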